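# Optimal Incumbent Positioning in Multi-Issue Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first mover's problem in spatial elections with an unbounded number of issues: place $m$ incumbents so that no newcomer can win many votes. A placement that holds every newcomer to an $O(1/m)$ share is known to exist, and we ask how much of this protection can be computed. Under the Euclidean norm, for every $\varepsilon>0$ and every sufficiently large fixed $m$, we give a randomised polynomial-time algorithm that holds every newcomer to a share of $(1+\varepsilon)/(2\ln m)$. Assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no such algorithm guarantees $(1-\varepsilon)/(2\ln m)$. Under every other $\ell^p$-norm with rational $1\le p<\infty$, and for every fixed $m$, even a bound of $1-\varepsilon$ cannot be guaranteed in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$. As a by-product, the newcomer's Euclidean problem against a large fixed number $m$ of opponents admits a randomised $(1+o(1))\,m/\ln m$-approximation, which is optimal under the two assumptions above.

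## 1 Introduction

A party that announces a platform must expect a rival to respond. Cleveland, de Keijzer and Polukarov [10] studied this response in the spatial model. Voters and candidates are points of $\mathbb R^d$, every voter truthfully supports a nearest candidate, and a newcomer seeks the position with the most votes. They proved the problem $\mathsf{NP}$-hard under every $\ell^p$-norm with $1<p<\infty$ and gave algorithms for fixed $d$. They asked about inapproximability, voter-specific distances and game-theoretic variants.

We study the decision made one move earlier. The incumbents choose their positions and want a guarantee against *every* position a newcomer might take. The hardness of the newcomer's problem works against them, since it prevents them from evaluating a proposed placement.

Good placements exist in every dimension and under every norm: a theorem on stable committees [19] implies that $m$ incumbents can hold the newcomer to an $O(1/m)$ share. The known constructions, however, work from an explicit list of all alternatives, and here the list is exponentially long. We show that the computable guarantee is very different, and that it depends sharply on the norm.

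### Our Contributions

Throughout, $d$ is part of the input, and $m$ and $\varepsilon>0$ are fixed. We write SSEH for the Small-Set Expansion Hypothesis.

- **A dimension-free algorithm (Theorem 2).** Under the Euclidean norm and for large $m$, a randomised polynomial-time algorithm places $m$ incumbents so that no newcomer wins more than a $(1+\varepsilon)/(2\ln m)$ share. In particular, we can efficiently find a constant number of positions that deny every newcomer a majority.

- **A matching lower bound (Theorem 1).** Assuming SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, this bound is optimal for large $m$, including its leading constant. Holding the newcomer to a small share $\rho$ thus takes $O(1/\rho)$ incumbents with unlimited computation, but $e^{(1+o(1))/(2\rho)}$ in polynomial time.

- **The Euclidean norm is the exception (Theorem 4).** Let $p\ne2$ be rational with $1\le p<\infty$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no fixed number of efficiently placed incumbents can be sure to retain an $\varepsilon$ share between them under $\ell^p$. The same holds for Euclidean distances with voter-specific issue weights.

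- **The newcomer's problem (Theorem 3).** Under the Euclidean norm and for large $m$, the problem of [10] has a randomised $(1+\varepsilon)m/\ln m$-approximation. Assuming SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it has no $(1-\varepsilon)m/\ln m$-approximation.

## 2 Related work

Our problem is the first player's problem in a one-round discrete Voronoi game. A single Euclidean incumbent can secure a $1/(d+1)$ share, and in general no more [5]. Cherapanamjeri [7] secures $\Omega(1/d)$ in polynomial time. Bounds for several incumbents in two and three dimensions appear in [2, 11]. To our knowledge, no guarantee independent of $d$ was known to be computable in polynomial time. For the second player, the $m$-approximation of [10] takes time $O(mn^{d+1})$.

A set of candidates against which no outsider wins a majority is a *Condorcet winning set* [13]. Such sets of constant size exist for arbitrary preferences over finitely many alternatives [19, 4, 25]. Proportionally fair clustering [6, 21] gives efficient algorithms for a relaxation in which a voter defects only if her distance shrinks by a constant factor. We count every strict improvement.

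Several of our tools come from robust statistics. Lemma 3 adapts the filter of Diakonikolas et al. [12], and Lemma 2 uses a duality familiar from [17]. Descent guided by a semidefinite program appears in [8], programs with capped eigenvalues in [9], and Gaussian rounding in [22]. Our reduction from small-set expansion builds on Barak et al. [3] and on the averaging step of Hopkins and Li [16]. Gao et al. [15] use the same hypothesis to show that dense balls are hard to find.

Setting voters' thresholds at quantiles of a lottery is an idea of [19]. We learn such thresholds by a variant of probabilistic bisection [18]. Our Label Cover reduction samples many neighbours of one vertex, as in [14].

## 3 Preliminaries

**High-level intuition.** Give each voter an aspiration, drawn as a ball around her. A placement is safe if almost every ball contains an incumbent and no point lies in many balls. We cannot test the second condition. In Euclidean space, however, a point lying in a $\rho$ fraction of the balls lets us find one lying in roughly an $e^{-1/(2\rho)}$ fraction. We adjust the aspirations until this search usually fails, and choose the incumbents among the points found along the way.

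**Definition 3.1.** An *electorate* is a list $x_1,\dots,x_n\in\mathbb Q^d$, and a *field* is a list $t_1,\dots,t_m\in\mathbb R^d$. A position $y$ *wins* voter $i$ if $\|y-x_i\|<\min_j\|t_j-x_i\|$. The *exposure* of the field is the largest fraction of voters won by a single $y\in\mathbb R^d$.

Ties favour the incumbents, as in [10].

**Example 1.** Let the voters be the unit vectors of Euclidean $\mathbb R^n$, where $m$ divides $n$. A single incumbent has exposure at least $1-1/n$, since the newcomer can project it onto a facet of the simplex that does not contain it. Now split the voters into $m$ equal groups and put an incumbent at each centroid, at squared distance $1-m/n$ from its group. Any $k$ voters have average squared distance at least $1-1/k$ from any point. The exposure is therefore below $1/m$.

> **Incumbent Positioning**
> *Input:* An electorate.
> *Parameters:* A norm and a number $m$.
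> *Goal:* Find a field of $m$ positions with small exposure.

A field of exposure at most $32/m$ always exists: apply [19] to finer and finer grids and pass to a limit. We write OCP for the problem of [10]: given an electorate and a field disjoint from it, find a position winning the most voters.

Randomised algorithms must succeed with probability at least $2/3$. We write $\bar\Phi(z)$ for the standard Gaussian upper tail. Recall that $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, and that $\bar\Phi(z)=e^{-(1+o(1))z^2/2}$ as $z\to\infty$.

**Hypothesis (SSEH [23]).** For every $\eta>0$ there is $\delta>0$ such that the following cases are $\mathsf{NP}$-hard to distinguish, given a regular $N$-vertex graph with random-walk matrix $A$.

- *Yes:* some set $S$ of $\delta N$ vertices has $\langle 1_S,A1_S\rangle\ge(1-\eta)\delta N$.
- *No:* every such set has $\langle 1_S,A1_S\rangle\le\eta\delta N$.

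## 4 Defending under the Euclidean norm ($p=2$)

### 4.1 Computational Hardness

**Road-map.** We construct electorates that may or may not hide a direction with a heavy tail. If such a direction exists, every field of small exposure must reveal that the tails are not Gaussian.

**Lemma 1.** *Assume SSEH. For every $\varepsilon\in(0,1)$, every sufficiently large $z$ and every $\gamma>0$, the following cases are $\mathsf{NP}$-hard to distinguish, where $x$ is a uniformly random voter of a given electorate.*

- *Yes: some unit vector $w$ has $\Pr[\langle w,x\rangle>z]\ge(1-\varepsilon)/z^2$.*
- *No: every unit vector $w$ has $\Pr[\langle w,x\rangle>u]\le\bar\Phi(u)+\gamma$ for all $u\ge0$.*

The proof is in Appendix A. Define the *gain* $G(y,x)=\|x\|^2-\|x-y\|^2=2\langle y,x\rangle-\|y\|^2$. Voters prefer positions of larger gain. For $u\ge0$, the AM–GM inequality gives

$$G(y,x)>u^2\ \Longrightarrow\ y\neq0\ \text{ and }\ \langle y/\|y\|,x\rangle>u.\tag{1}$$

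For a unit vector $w$, we have $G(zw,x)>z^2$ exactly when $\langle w,x\rangle>z$.

**Theorem 1.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\varepsilon\in(0,1)$ and every sufficiently large $m$, no randomised polynomial-time algorithm finds, for every Euclidean electorate, a field of $m$ positions with exposure at most $(1-\varepsilon)/(2\ln m)$.*

*Proof.* Let $\varepsilon'=\varepsilon/4$, and choose a rational $z$ with $z^2/(2\ln m)\in[1+\varepsilon',1+2\varepsilon']$. Apply Lemma 1 with $\varepsilon'$, $z$ and $\gamma=m^{-1-\varepsilon'}$. Run the supposed algorithm, and compute the fraction $\phi$ of voters with $\max_jG(t_j,x)>z^2$.

In the No case, (1) gives $\phi\le m(\bar\Phi(z)+\gamma)\le2m^{-\varepsilon'}$.

In the Yes case, $zw$ has gain above $z^2$ for at least a $(1-3\varepsilon')/(2\ln m)$ fraction of voters. It wins each of them that is not counted by $\phi$. If the algorithm succeeds, then $\phi\ge\varepsilon'/(2\ln m)$. For large $m$, this distinguishes the two cases. ∎

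### 4.2 Finding a position that satisfies many voters

Fix a rational $\varepsilon\in(0,1/10]$ and a rational $\rho>0$ that is sufficiently small in terms of $\varepsilon$. Put

$$\alpha=\frac{\varepsilon\rho}{4},\qquad k=\Big\lceil\frac{9}{\varepsilon^2\rho}\Big\rceil,\qquad\beta=e^{-(1+5\varepsilon)/(2\rho)},\qquad\zeta=\frac{\varepsilon}{2^{16}k^4d}.$$

Then $\beta\le\alpha/2$ and $k\ge8/\alpha$. By scaling, we assume that voters have integer coordinates. We also assume $d\ge k$: one can append zero coordinates and later delete them from the output, which increases no distance to a voter.

Given rational *thresholds* $\theta_1,\dots,\theta_n$, we say that $y$ *satisfies* voter $i$ if $\|y-x_i\|^2<\theta_i$.

**Proposition 1.** *Suppose that there are a point $y^*$ and a set $S$ of at least $\rho n$ voters such that*

1. *$\|y^*-x_i\|^2\le\theta_i+\zeta$ for all $i\in S$, and*
2. *no location is shared by more than $\alpha n/2$ voters of $S$.*

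*Given only the electorate and the thresholds, a randomised algorithm finds a point satisfying at least $\beta n$ voters. Its running time is $2^{O_\varepsilon(\rho^{-3})}$ times a polynomial in the input size.*

We first identify the scale at which $y^*$ must be located. Let $g_i=x_i-y^*$ and $\mathcal W=\{w\in[0,1]^S:\sum_iw_i=\alpha n\}$, and define $s\ge0$ by

$$s^2=\min_{w\in\mathcal W}\ \frac1{\alpha n}\,\lambda_{\max}\Big(\sum_{i\in S}w_i\,g_ig_i^\top\Big).\tag{2}$$

**Lemma 2.** *We have $1/(8d)\le s^2\le\max_i\theta_i+\zeta$. Moreover, there is a matrix $\Gamma\succeq0$ of trace $1$ such that $g_i^\top\Gamma g_i\ge s^2$ for all but at most $\alpha n$ voters of $S$.*

*Proof.* The upper bound follows from condition 1. At most one integer point is at distance less than $1/2$ from $y^*$, and by condition 2 it carries at most half of the weight of any $w\in\mathcal W$. Taking traces gives $ds^2\ge1/8$.

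Write $\lambda_{\max}$ as a maximum over positive semidefinite matrices of trace $1$. The minimax theorem gives such a $\Gamma$ with $\sum_iw_i\,g_i^\top\Gamma g_i\ge\alpha ns^2$ for all $w\in\mathcal W$. If at least $\alpha n$ voters had $g_i^\top\Gamma g_i<s^2$, a weighting supported on them would violate this. ∎

**Lemma 3.** *From the electorate alone, a randomised polynomial-time algorithm computes at most $n^2$ points such that, with probability at least $1/2$, one of them is within distance $ks$ of $y^*$.*

The proof is in Appendix B. We improve these starting points by a local step.

Let $c$ be a point and $R>0$. Put $\Delta_i=\|x_i-c\|^2-\theta_i$, and let $U=\{i:\Delta_i\ge0\}$ be the set of voters that $c$ does not satisfy. For $i\in U$, define

$$b_i=\frac{2R\,(x_i-c)}{\Delta_i+R^2}.$$

Expanding the square shows that, whenever $\|u\|\le1$,

$$\|c+Ru-x_i\|^2-\theta_i\le(\Delta_i+R^2)\big(1-\langle b_i,u\rangle\big).\tag{3}$$

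Consider the semidefinite program

$$\text{maximise }\ P(Y)=\sum_{i\in U}\min\{1,b_i^\top Yb_i\}\quad\text{subject to }\ 0\preceq Y\preceq I/k,\ \ \operatorname{tr}Y\le1.$$

Since $\min\{1,v\}=\min_{a\in[0,1]}(1-a+av)$, the minimax theorem shows that its value is the minimum over $a\in[0,1]^U$ of

$$D(a)=\sum_{i\in U}(1-a_i)+\frac1k\sum_{l\le k}\lambda_l,$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $M_a=\sum_ia_ib_ib_i^\top$.

Compute feasible $Y$ and $a$ with $D(a)-P(Y)\le\varepsilon\rho n/4$. Call $(c,R)$ *good* if $P(Y)\ge(1-\varepsilon)\rho n$. If it is not good, then

$$D(a)<(1-3\varepsilon/4)\rho n.\tag{4}$$

The *children* of $(c,R)$ are the $2k$ points $c\pm(R/k)v_l$, where $v_1,\dots,v_k$ are the top orthonormal eigenvectors of $M_a$.

**Lemma 4.** *If $(c,R)$ is good and $g\sim N(0,Y)$, then with probability at least $\beta$ the point $c+Rg/\sqrt{1+\varepsilon}$ satisfies at least $\beta n$ voters.*

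*Proof.* At least $\varepsilon\rho n$ voters have $b_i^\top Yb_i\ge(1-2\varepsilon)\rho$, since otherwise $P(Y)<(1-\varepsilon)\rho n$. For each of them,

$$\Pr\big[\langle b_i,g\rangle>\sqrt{1+\varepsilon}\,\big]\ge\bar\Phi\big(\sqrt{(1+4\varepsilon)/\rho}\,\big).$$

The inequality of Laurent and Massart [20, Lemma 1] states that $\|g\|^2$ exceeds $\operatorname{tr}Y+2\sqrt{v\operatorname{tr}Y^2}+2v\lambda_{\max}(Y)$ with probability at most $e^{-v}$. Both $\operatorname{tr}Y^2$ and $\lambda_{\max}(Y)$ are at most $1/k$. Taking $v=1/\rho$ gives $\Pr[\|g\|^2>1+\varepsilon]\le e^{-1/\rho}$.

By (3), the expected fraction of satisfied voters is at least

$$\varepsilon\rho\Big(\bar\Phi\big(\sqrt{(1+4\varepsilon)/\rho}\,\big)-e^{-1/\rho}\Big)\ge2\beta$$

for small $\rho$. A $[0,1]$-valued variable with mean at least $2\beta$ is at least $\beta$ with probability at least $\beta$. ∎

The next lemma shows that we can either round or move closer to $y^*$, and that rounding becomes possible once the distance is small compared with $s$.

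**Lemma 5.** *Suppose that $c$ satisfies fewer than $\beta n$ voters, and let $r=\|y^*-c\|$.*

*(a) If $r\le s/(16k^2)$ and $s/(8k)\le R\le s/(4k)$, then $(c,R)$ is good.*

*(b) If $r>s/(16k^2)$ and $r\le R\le(1+\varepsilon/24)r$, then $(c,R)$ is good or has a child $c'$ with $\|y^*-c'\|^2\le(1-k^{-2})r^2$.*

*Proof.* In both cases $R\ge s/(16k^2)$, so Lemma 2 gives $\zeta\le\varepsilon R^2/24$. Also $|S\cap U|\ge(1-\varepsilon/4)\rho n$. For $i\in S$, condition 1 reads

$$\Delta_i+r^2-\zeta\le2\langle x_i-c,\ y^*-c\rangle.\tag{5}$$

(a) Write $y^*-c=re$ with $\|e\|=1$. The matrix $Y'=(\Gamma+ee^\top)/(2k)$ is feasible. Take $i\in S\cap U$ with $g_i^\top\Gamma g_i\ge s^2$, and put $H=\max\{s/2,|\langle x_i-c,e\rangle|\}$. Since $\|\Gamma^{1/2}(x_i-c)\|\ge s-r\ge s/2$, we have

$$(x_i-c)^\top Y'(x_i-c)\ge H^2/(2k).$$

By (5), together with $r\le R/(2k)$ and $R\le H/(2k)$,

$$\Delta_i+R^2\le2rH+2R^2\le2RH/k.$$

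Hence $b_i^\top Y'b_i\ge k/2\ge1$. By Lemma 2, this holds for at least $(1-\varepsilon/2)\rho n$ voters. So $D(a)\ge P(Y')\ge(1-\varepsilon/2)\rho n$, which rules out (4).

(b) Suppose that (4) holds. Put $u=(y^*-c)/R$, so that $\|u\|\le1$. For $i\in S\cap U$, (5) gives

$$\langle b_i,u\rangle\ge\frac{\Delta_i+r^2-\zeta}{\Delta_i+R^2}\ge\frac{r^2-\zeta}{R^2}\ge1-\frac\varepsilon8.$$

Consequently,

$$\sum_{i\in U}(1-a_i)+u^\top M_au\ \ge\ \sum_{i\in U}\min\{1,\langle b_i,u\rangle^2\}\ \ge\ (1-\varepsilon/2)\rho n.$$

Every eigenvalue after the $k$th is at most the average of the first $k$. The left-hand side is therefore at most $D(a)+\sum_{l\le k}\lambda_l\langle v_l,u\rangle^2$. By (4),

$$\sum_{l\le k}\lambda_l\langle v_l,u\rangle^2\ge\frac{\varepsilon\rho n}4\qquad\text{and}\qquad\sum_{l\le k}\lambda_l\le k\rho n.$$

Some $l\le k$ thus has $\langle v_l,u\rangle^2\ge\varepsilon/(4k)\ge k^{-2}$. The child with the matching sign has $\|y^*-c'\|^2\le r^2-R^2/k^2$. ∎

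*Proof of Proposition 1.* Try every power of two $\hat s$ for which $s\le\hat s<2s$ is compatible with Lemma 2. There are polynomially many. Let $\mathcal R$ consist of the powers of $1+\varepsilon/24$ in $[\hat s/(32k^2),\,2k\hat s]$.

From each point of Lemma 3, grow a tree of depth $h=\lceil2k^2\ln(16k^3)\rceil$, in which the successors of $c$ are the children of $(c,R)$ for all $R\in\mathcal R$. At every node, record $c$ and, for each $R$, one rounded point as in Lemma 4. Return the best recorded point.

Suppose that $\hat s$ is correct and that the root is within $ks$ of $y^*$. If some node satisfies $\beta n$ voters, we are done. Otherwise, follow the children supplied by Lemma 5(b). Within $h$ steps we meet a good pair or reach distance at most $s/(16k^2)$, where Lemma 5(a) supplies one. All required radii are available in $\mathcal R$.

One run therefore succeeds with probability at least $\beta/2$. The best of $O(\ell/\beta)$ runs fails with probability at most $2^{-\ell}$. Each tree has $2^{O_\varepsilon(k^3)}$ nodes, which gives the running time. ∎

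Eigendecompositions and Gaussian samples are needed to only polynomially many bits. All radii and inverted eigenvalues have polynomially bounded logarithms, and the bounds in Lemmas 3–5 have enough slack to absorb exponentially small errors.

### 4.3 From single positions to a field

Repeatedly adding a position that beats the current field need not terminate quickly, because each addition may improve the voters' distances only slightly. We let every voter run a noisy binary search for her threshold instead.

**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large $m$, a randomised algorithm finds, for every Euclidean electorate, a field of $m$ positions with exposure at most $(1+\varepsilon)/(2\ln m)$. Its running time is $2^{O_\varepsilon(\log^3m)}$ times a polynomial in the input size.*

*Proof.* We prove the bound with $9\varepsilon$ in place of $\varepsilon$. Keep the notation of Section 4.2, with $2\rho\ln m\in[1+6\varepsilon,1+7\varepsilon]$. Let $a$ be the largest power of two not exceeding $\beta/32$, and put

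$$M=\max_i\|x_i-x_1\|^2,\quad\eta=\frac{\varepsilon\rho}{32},\quad\kappa=\eta a,\quad L=1+\ln\frac{M+\zeta}{\zeta},\quad T=\Big\lceil\frac L\kappa\Big\rceil.$$

*The rounds.* Each voter keeps a piecewise constant density on $[-\zeta,M]$, initially equal to $1$. Round $\tau=1,\dots,T$ proceeds as follows.

1. Voter $i$ chooses $\theta_i^\tau$ so that $[\theta_i^\tau,M]$ carries exactly an $\eta$ fraction of her total mass.
2. We run Proposition 1 on these thresholds and obtain a point $y_\tau$.
3. Voter $i$ multiplies her density on $[\theta_i^\tau,M]$ by $1/2$ if $y_\tau$ satisfies her, and by $1+a$ otherwise.

The density values have $O(T\log(1/a))$ bits, and each round lengthens the common denominator of the breakpoints by polynomially many bits. We amplify each call to failure probability $1/(3T)$. From now on, assume that every call whose input meets the hypotheses of Proposition 1 succeeds.

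*What the thresholds learn.* Let $q_i$ be the minimum of $M$ and the $\lceil\kappa T\rceil$th smallest of the numbers $\|y_\tau-x_i\|^2$. Call voter $i$ *demanding* in round $\tau$ if $\theta_i^\tau<q_i-\zeta$. Suppose that she is demanding in $N_i$ rounds and satisfied in $H_i$ rounds. We claim that

$$N_i\le8\eta T\qquad\text{and}\qquad H_i\le\beta T/4.\tag{6}$$

Her total mass is multiplied by $1-\eta/2$ when she is satisfied, and by $1+\kappa$ otherwise. Hence some $\theta\in[q_i-\zeta,q_i]$ has final log-density at most $L+\kappa T-\eta H_i/2$.

The density at $\theta$ changes exactly in the rounds with $\theta_i^\tau\le\theta$, and there are at least $N_i$ of these. If she is satisfied in such a round, then $\|y_\tau-x_i\|^2<q_i$, which happens fewer than $\kappa T$ times. The final log-density is therefore at least $aN_i/2-2\kappa T$. Comparing the two bounds gives

$$aN_i/2+\eta H_i/2\le L+3\kappa T\le4\eta aT,$$

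and (6) follows.

*The field.* Take $x_1$ and every location shared by more than $\alpha n/2$ voters. Call voter $i$ *covered* if a chosen position is within squared distance $q_i$ of her. Each voter is covered by $x_1$ or by at least $\kappa T$ of the points $y_\tau$. So we can repeatedly add a point $y_\tau$ that covers a $\kappa$ fraction of the uncovered voters. After $\lceil\ln(1/\eta)/\kappa\rceil$ steps, at most $\eta n$ voters are uncovered.

For small $\rho$, the number of positions is at most

$$1+2/\alpha+\lceil\ln(1/\eta)/\kappa\rceil\le e^{(1+6\varepsilon)/(2\rho)}\le m.$$

Place any remaining incumbents arbitrarily.

*Its exposure.* Suppose that some $y^*$ wins more than $(1+\varepsilon)\rho n$ voters. At most $\alpha n/2$ of them share any location, since more crowded locations hold an incumbent. Every covered voter among them has $\|y^*-x_i\|^2<q_i$.

By (6), in at least $T/2$ rounds at most $16\eta n$ voters are demanding. In such a round, at least $(1+\varepsilon)\rho n-17\eta n\ge\rho n$ voters won by $y^*$ have $\|y^*-x_i\|^2\le\theta_i^\tau+\zeta$. Proposition 1 then shows that $y_\tau$ satisfies $\beta n$ voters. Thus $\sum_iH_i\ge\beta nT/2$, contradicting (6).

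The exposure is therefore at most $(1+\varepsilon)\rho\le(1+9\varepsilon)/(2\ln m)$. ∎

**Corollary 1.** *There are absolute constants $m_0$ and $c>0$ such that, for every Euclidean electorate, one can compute in randomised polynomial time*

1. *$m_0$ positions against which every newcomer wins fewer than half of the voters, and*
2. *a lottery for a single incumbent that retains an expected share of at least $c$ against every fixed position.*

*Proof.* Take $\varepsilon=1$ and $m_0$ large in Theorem 2. The uniform lottery on the resulting field gives $c=1/(2m_0)$. ∎

### 4.4 The newcomer's problem

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $m$, Euclidean OCP with $m$ opponents has a randomised polynomial-time $(1+\varepsilon)m/\ln m$-approximation. Assuming SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it has no such approximation with ratio $(1-\varepsilon)m/\ln m$.*

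*Proof.* For the algorithm, take $\rho$ as in the proof of Theorem 2. Some opponent is nearest to at least $n/m$ voters. As observed in [10], one of two opposite small steps from that opponent wins half of them. If the optimum is below $\rho n$, this gives ratio at most $2m\rho\le(1+7\varepsilon)m/\ln m$.

Otherwise we can win $\beta n$ voters. If some location is shared by more than $\alpha n/2$ voters, we go there. If not, we apply Proposition 1 with $\theta_i=\min_j\|t_j-x_i\|^2$. The ratio is at most $1/\beta\le m^{(1+5\varepsilon)/(1+6\varepsilon)}\le m/\ln m$. Return the best of these positions, and rescale $\varepsilon$.

For hardness, apply Lemma 1 with a small $\varepsilon'$, with $\gamma=m^{-2}$, and with a rational $z$ such that $z^2/(2\ln m)\in[1+3\varepsilon',1+4\varepsilon']$. In $\mathbb R^m\times\mathbb R^d$, place opponent $j$ at $(ze_j,0)$. Create a voter $(ze_j,x)$ for each $j$ and each original voter $x$. A newcomer $(a,y)$ wins this voter exactly when $G(y,x)>\|a-ze_j\|^2$. Voters with $x=0$ cannot be won, so they may be deleted without changing any vote count.

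In the Yes case, $(0,zw)$ wins a $(1-\varepsilon')/z^2$ share.

In the No case, write $a=\|a\|\hat a$ with $\|\hat a\|=1$. Then $\|a-ze_j\|^2\ge z^2(1-\hat a_j^2)$. At most one $j$ has $\hat a_j^2>1/2$, and at most $1/\varepsilon'$ have $\hat a_j^2>\varepsilon'$. By (1), the newcomer's share is at most

$$\frac1{2m}+\frac{\bar\Phi(z/\sqrt2)}{\varepsilon'm}+\bar\Phi\big(z\sqrt{1-\varepsilon'}\big)+\gamma=\frac{1+o(1)}{2m}.$$

The gap between the two cases is $(1-O(\varepsilon')-o(1))\,m/\ln m$. ∎

## 5 Defending under other norms ($p\ne2$)

The step (3) relies on all voters paying the same quadratic cost for a move. We first show that defence becomes intractable without this property, and then that every other $\ell^p$-norm with rational $p\ge1$ can simulate its absence.

A *weighted voter* has an ideal point $z$ and positive weights $\omega_l$. Her squared distance to $y$ is $\sum_l\omega_l(y_l-z_l)^2$, and her gain is

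$$q(y)=\sum_l\omega_l\big(z_l^2-(z_l-y_l)^2\big).$$

**Lemma 6.** *For every rational $\gamma\in(0,1)$, the following cases are $\mathsf{NP}$-hard to distinguish for weighted voters with $z\in[0,1]^d$ and with all $\omega_l$ and $1/\omega_l$ polynomially bounded.*

- *Yes: some $y\in\{0,1\}^d$ has $q(y)\ge7/8$ for a $1-\gamma$ fraction of voters.*
- *No: every $y\in\mathbb R^d$ has $q(y)>1/2$ for at most a $\gamma$ fraction.*

*Proof.* A Label Cover instance is a biregular bipartite graph on $U\cup V$, with a map $\pi_{vu}:\Sigma\to\Sigma$ on each edge. A labelling satisfies an edge if $\pi_{vu}$ sends the label of $v$ to that of $u$. For every $\sigma>0$ there is a fixed $\Sigma$ for which it is $\mathsf{NP}$-hard to distinguish satisfiable instances from those where at most a $\sigma$ fraction of edges can be satisfied [1, 24].

Our issues are the pairs in $V\times\Sigma$. To sample a voter, choose $u\in U$ uniformly and choose independent random neighbours $v_0,\dots,v_r$. Choose also $Z\subseteq\Sigma$, including each label independently with probability $\gamma$. Let $E$ be the set of pairs $(v_j,a)$ with $\pi_{v_ju}(a)\in Z$. The voter's gain is

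$$q(y)=\sum_{a\in\Sigma}\big(2y_{v_0,a}-y_{v_0,a}^2\big)-16|\Sigma|^3\sum_{l\in E}y_l^2-\frac{\|y\|_2^2}{8|V|}.$$

This has the required form. For constant $r$, the distribution is uniform on a multiset of polynomial size.

If $y$ is the indicator of a satisfying labelling of $V$, then $q(y)=7/8$ whenever the label of $u$ lies outside $Z$. This proves the Yes case.

In the No case, fix $y$. Give $v$ a label $a$ with $y_{v,a}>1/(4|\Sigma|)$ if there is one, and leave $v$ unlabelled otherwise. If $q(y)>1/2$, then $v_0$ is labelled. Since the first sum is at most $|\Sigma|$, we also have $|y_l|<1/(4|\Sigma|)$ on $E$. So no labelled $v_j$ projects into $Z$.

We bound the probability of this event by splitting into three cases, for an integer $h$.

- The vertex $v_0$ is labelled and at most $h$ of the $v_j$ are. By symmetry, this has probability at most $h/(r+1)$.
- Two labelled $v_j$ have the same projection. This has probability at most $(r+1)^2\sigma$, because labelling each $u$ by its most frequent projection satisfies at most a $\sigma$ fraction of edges.
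- More than $h$ distinct projections all avoid $Z$. This has probability at most $(1-\gamma)^h$.

Choose $h$, then $r$, then $\sigma$, so that each term is at most $\gamma/3$. ∎

**Theorem 4.** *Fix a rational $p\in[1,\infty)$ with $p\ne2$, an integer $m\ge1$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomised polynomial-time algorithm finds, for every electorate under $\ell^p$, a field of $m$ positions with exposure at most $1-\varepsilon$. The same holds for electorates of weighted voters.*

*Proof.* Apply Lemma 6 with $\gamma<\varepsilon/(2m+2)$. Below, "poly" denotes a polynomial in the instance size that does not depend on the parameters $\kappa$ and $Q$.

*Noise simulates weights.* If $\xi$ is uniform on $[-1,1]$ and $|v|\le L/2$, then

$$\mathbb E|v+L\xi|^p=\frac{(L+v)^{p+1}+(L-v)^{p+1}}{2L(p+1)}=\frac{L^p}{p+1}+\frac p2L^{p-2}v^2+O_p(L^{p-4}v^4).\tag{7}$$

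Fix a weighted voter. Since $p\ne2$, we can choose rationals $L_l$ for which $\frac p2L_l^{p-2}$ approximates $\omega_l$ to any inverse-polynomial accuracy, with $L_l$ and $1/L_l$ at most poly.

Now let $\xi$ be uniform on $Q$ equally spaced points of $[-1,1]$, and define

$$\tilde q(y)=\kappa^{-2}\sum_l\mathbb E\Big[|\kappa z_l+L_l\xi|^p-|\kappa(z_l-y_l)+L_l\xi|^p\Big].$$

This function is concave and vanishes at $0$. Take a ball around $0$ of polynomial radius that contains $\{0,1\}^d$ and on whose boundary $q\le-1$. By (7), on this ball $\tilde q$ differs from $q$ by at most

$$1/32+\text{poly}\cdot\big(\kappa^2+1/(Q\kappa^2)\big).$$

The first term accounts for the choice of the $L_l$, and the last for discretising $\xi$. Choose $1/\kappa$, and then a prime $Q$, polynomially large so that the difference is at most $1/16$. By concavity, $\tilde q$ is negative outside the ball. Hence, for every $y$,

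$$\tilde q(y)>9/16\ \Longrightarrow\ q(y)>1/2.\tag{8}$$

*The electorate.* Use the coordinates $(l,c)$ with $c\in\mathbb F_Q$. Identify $\mathbb F_Q$ with the grid, and let $\xi_c$ be the grid point $a+bc$ for uniform $a,b\in\mathbb F_Q$. These variables are pairwise independent. Replace each weighted voter by the $Q^2$ voters with coordinates $x_{l,c}=\kappa z_l+L_l\xi_c$. Their normalised gain is

$$G_p(t,x)=\frac{\|x\|_p^p-\|x-t\|_p^p}{Q\kappa^2}.$$

Let $B\ge1$ be a polynomial bound on all voter coordinates. Clipping the coordinates of $t$ to $[-B,B]$ can only increase gains, so we consider only clipped $t$.

For a fixed weighted voter, $G_p(t,x)$ is an average of $Q$ pairwise independent terms of size at most $\text{poly}/\kappa^2$. For polynomially large $Q$, Chebyshev's inequality puts it within $1/16$ of its mean with probability at least $1-\gamma$. By concavity, that mean is at most $\tilde q(y)$, where $y_l=\frac1{\kappa Q}\sum_ct_{l,c}$. Equality holds when $t_{l,c}=\kappa y_l$ for all $c$. Together with (8), this gives the following.

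- In the Yes case, some position has gain at least $3/4$ for a $1-2\gamma$ fraction of voters.
- In the No case, every position has gain above $5/8$ for at most a $2\gamma$ fraction.

The weighted electorate itself also has these two properties.

*The test.* In the Yes case, a field of exposure at most $1-\varepsilon$ must give gain at least $3/4$ to an $\varepsilon-2\gamma$ fraction of voters. In the No case, any field gives gain above $5/8$ to at most a $2m\gamma$ fraction, and $2m\gamma<\varepsilon-2\gamma$. Evaluating the gains of the returned field to constant accuracy distinguishes the cases. ∎

## 6 Discussion

The hardness of the newcomer's problem against one opponent is the same for all $1<p<\infty$ [10], and good fields exist under every norm. The incumbents' computational problem nevertheless singles out the Euclidean norm among the $\ell^p$-norms with finite rational $p$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

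Several questions remain. The Euclidean lower bounds rely on SSEH, and we do not know how to remove this assumption. The running time in Theorem 2 is quasi-polynomial in $m$, and a polynomial dependence would be preferable. Our Euclidean bounds are asymptotic, so they determine neither the least $m_0$ nor the best $c$ in Corollary 1. Finally, Theorem 4 does not cover $\ell^\infty$.

## A Proof of Lemma 1

Put $\rho=(1-\varepsilon/2)/z^2$ and $\varepsilon_1=\varepsilon/100$. We choose a small $\tau>0$ in terms of $\varepsilon$ and $\gamma$, and then apply SSEH with $\eta$ small in terms of all these constants. We may assume $\delta N\ge2$.

In a No instance, for every $K\ge1$, every vertex set $T$ with $|T|\le K\delta N$ satisfies

$$\langle1_T,A1_T\rangle\le2K^2\eta\delta N.\tag{9}$$

For $|T|\le\delta N$, this follows by enlarging $T$. Otherwise, a random subset of $T$ of size $\delta N$ contains any given pair with probability at least $1/(2K^2)$. Taking $T$ to be all vertices shows that $\delta\le2\eta$.

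Let $h=\lfloor\rho/\delta\rfloor$. As $\eta\to0$, we have $h\to\infty$ and $h\delta\to\rho$. Choose positive rationals $\lambda,\nu$ with

$$\lambda^2h/N\in[1-2\varepsilon_1,\,1-\varepsilon_1],\qquad\nu^2h\in[\varepsilon_1/2,\,\varepsilon_1].$$

A random voter is

$$x=\sum_{j=1}^h\lambda\Big(Ae_{v_j}-\frac1N\mathbf 1\Big)+\sum_{j=1}^h\nu\,\xi_j.$$

Here the $v_j$ are uniform vertices, and each $\xi_j$ is a vector of four-wise independent uniform signs from a sample space of polynomial size. All $2h$ choices are independent. Since $h$ is constant, the electorate has polynomial size.

*Yes case.* Let $w=1_S/\sqrt{\delta N}$. At least a $1-\sqrt\eta$ fraction of the vertices $v\in S$ have $(A1_S)_v\ge1-\sqrt\eta$. The probability that some $v_j$ is such a vertex tends to $1-e^{-\rho}$ as $\eta\to0$. In that event, the first sum contributes at least

$$\sqrt{\frac{1-2\varepsilon_1}{\rho}}\,\big(1-\sqrt\eta-\rho\big)>\Big(1+\frac\varepsilon5\Big)z$$

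to $\langle w,x\rangle$, for large $z$ and small $\eta$.

The second sum contributes an independent centred term of variance at most $1$. This term is below $-\varepsilon z/5$ with probability at most $25/(\varepsilon z)^2$. For large $z$ and small $\eta$, we obtain $\Pr[\langle w,x\rangle>z]\ge(1-\varepsilon)/z^2$.

*No case.* Fix a unit vector $w$, let $w'$ be its component orthogonal to $\mathbf 1$, and put $F=\lambda Aw'$. The first sum contributes $\sum_jF_{v_j}$, where $\mathbb EF_v=0$ and $h\,\mathbb EF_v^2\le1-\varepsilon_1$.

We show that large summands are rare. Let

$$T=\{v:|F_v|>\tau\},\qquad T'=\{v:(A1_T)_v>\tau^8\}.$$

Then $|T|\le N/(h\tau^2)$ and $|T'|\le|T|/\tau^8$. Hence $|T\cup T'|\le K\delta N$ for $K=4/(\rho\tau^{10})$. By (9), for small $\eta$,

$$\|A1_T\|^2\le\tau^8|T|+\langle1_{T'},A1_T\rangle\le\tau^6N/h+2K^2\eta\delta N\le2\tau^6N/h.$$

On the other hand, $\tau|T|\le\lambda\langle A1_T,|w'|\rangle\le\sqrt{N/h}\,\|A1_T\|$. Therefore $h|T|/N\le2\tau^2$.

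Set $F$ to zero on $T$. This changes $\langle w,x\rangle$ with probability at most $2\tau^2$. By Cauchy–Schwarz, it moves the mean by at most $2\tau$.

The modified variable is a sum of $2h$ independent terms with total variance $\sigma^2\in[\varepsilon_1/2,1]$. Since $\mathbb E\langle w,\xi_j\rangle^4\le3$, the third absolute central moments sum to at most $2\tau+3/\sqrt h$. The Berry–Esseen theorem gives, for $u\ge0$,

$$\Pr[\langle w,x\rangle>u]\le\bar\Phi\Big(\frac{u-2\tau}\sigma\Big)+O_\varepsilon\big(\tau+h^{-1/2}\big)\le\bar\Phi(u)+O_\varepsilon\big(\tau+h^{-1/2}\big).$$

The error is at most $\gamma$ for small $\tau$ and $\eta$. ∎

## B Proof of Lemma 3

Start with $T=\{1,\dots,n\}$ and repeat the following steps.

1. Compute the mean $\bar x$ of the voters in $T$ and the matrix $C=\sum_{i\in T}(x_i-\bar x)(x_i-\bar x)^\top$. Let $\lambda_1\ge\dots\ge\lambda_k$ be its top eigenvalues, with orthonormal eigenvectors $v_l$, and let $\Pi$ project onto their span.
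2. Output $\bar x+\Pi(x_i-\bar x)$ for every $i\in T$. Stop if $\lambda_k\le\alpha n/(8d)$.
3. Let $B=\sum_{l\le k}v_lv_l^\top/\lambda_l$. Delete one voter from $T$, choosing $i$ with probability $(x_i-\bar x)^\top B(x_i-\bar x)/k$.

The probabilities in step 3 sum to $\operatorname{tr}(BC)/k=1$. The procedure stops within $n$ iterations, since $\lambda_k=0$ once $|T|\le k$.

Let $w$ attain the minimum in (2), and extend it by zero outside $S$. In a given iteration, let $\omega=\sum_{i\in T}w_i$, and let $\mu$ be the $w$-weighted mean of $T$ (arbitrary if $\omega=0$). Then

$$\sum_{i\in T}w_i(x_i-\bar x)(x_i-\bar x)^\top=\omega(\mu-\bar x)(\mu-\bar x)^\top+\sum_{i\in T}w_i(x_i-\mu)(x_i-\mu)^\top.\tag{10}$$

The first term on the right has rank at most one and is $\preceq C$. The second is $\preceq\sum_iw_ig_ig_i^\top\preceq\alpha ns^2I$.

Call an iteration *large* if $\lambda_k>k\alpha ns^2$. In a large iteration, each term on the right of (10) has inner product at most $1$ with $B$. The expected weight deleted in that iteration is thus at most $2/k$.

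By Lemma 2, the last iteration is not large. Consider the first iteration that is not large. The expected weight deleted before it is at most $2n/k\le\alpha n/4$. With probability at least $1/2$, it therefore has $\omega\ge\alpha n/2$. In that event:

- Some $i\in T$ has $\|\Pi g_i\|^2\le k\alpha ns^2/\omega\le2ks^2$.
- We have $\|\mu-y^*\|^2\le\alpha ns^2/\omega\le2s^2$.
- We have $\|(I-\Pi)(\mu-\bar x)\|^2\le\lambda_k/\omega\le2ks^2$.

The point output for this $i$ differs from $y^*$ by $\Pi g_i+(I-\Pi)(\bar x-y^*)$. Its distance from $y^*$ is at most $3\sqrt{2k}\,s\le ks$. ∎
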